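# Unavoidable Hidden Symmetries of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network has a *hidden symmetry* if its function is also computed by a parameter setting that cannot be reached by permuting and rescaling neurons. Networks of this kind fill open subsets of parameter space. But can a learning problem require one, or can the same data always be fit almost as well without hidden symmetries? We prove that they can be unavoidable. For every input dimension at least 2, every depth at least 4, and all sufficiently fast-growing widths, there is a realizable finite data set such that every network fitting it within a fixed tolerance has a continuous family of hidden symmetries. The function spaces of these architectures are therefore not equidimensional. The mechanism is a collection of neurons that can be rescaled and permuted independently on two separate regions of the input. In the other direction, we prove that once two neurons are added to each hidden layer, any network with at least two inputs can be approximated on any compact set by networks with no hidden symmetries.

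## 1. Introduction

A neural network is trained through its parameters but judged by its function, and many parameters give the same function. For ReLU networks, two operations are always available:

- **Permutation (P).** Relabel the neurons of a hidden layer.
- **Scaling (S).** Multiply the incoming weights and bias of a hidden neuron by $c>0$, and its outgoing weights by $1/c$.

Grigsby, Lindsey and Rolnick (2023) call any further redundancy a *hidden symmetry*. They construct parameters without hidden symmetries, list mechanisms that produce them on sets of positive measure, and find them to be common at initialization. These are statements about parameter space. Here we ask the corresponding question about functions:

> *If all parameters with hidden symmetries are discarded, does the architecture lose any approximation power?*

The simplest mechanisms suggest that it does not. If a neuron is never active, its bias can be raised, without changing the function, until it is about to fire. If two adjacent neurons are never active together, the weight between them can be raised in the same way. An arbitrarily small further change then removes the defect. So a parameter can lie deep inside a region of hidden symmetries while its function is close to that of a less redundant network.

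Our results are the following.

- We prove (Theorem 4.1) that a finite data set can force hidden symmetries on every network that approximately fits it. The function space of an architecture can then have an open subset of smaller dimension than the whole, and the gap can be arbitrarily large (Corollary 4.2).
- We describe the mechanism responsible (Section 5). It gives a layer a second, independent copy of the permutation and scaling symmetries.
- We prove (Theorem 4.3) that two extra neurons per hidden layer always remove the obstruction, for all depths, widths and output dimensions.

## 2. Related Work

Rolnick and Kording (2020) and Phuong and Lampert (2020) recover a network from the places where its function bends. Parameters without hidden symmetries were constructed for non-widening architectures by Phuong and Lampert, and for architectures with no layer narrower than the input by Grigsby et al. (2023). The strongest existence result we know is due to Grillo and Montúfar (2026). When the input and hidden widths are at least two, they find an open set of parameters that are identifiable among all parameters, and they deduce the dimension of the function space.

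These constructions choose the function to suit the proof. Theorem 4.3 lets the function be prescribed on a compact set, to any accuracy, and it contains the existence theorem as a special case. Its proof builds on this literature. Reading the order of layers from bends, and keeping a neuron active in each layer, come from Rolnick–Kording and Phuong–Lampert. Placing the required intersections far away echoes the high-bias hyperplanes of Grigsby et al. Passing from generic competitors to all competitors follows the strategy of Grillo and Montúfar.

Another line of work describes the fibers themselves. Shallow networks are treated by Petzka et al. (2020) and Ramakrishnan (2026). Gegenfurtner et al. (2026) classify the generic fibers of three-layer bottleneck networks, including symmetries that arise when one layer hides a hyperplane of another. Grigsby et al. (2022) show that functional dimension varies across parameter space, and even along a single fiber. A low functional dimension at one parameter therefore does not show that the function space is low-dimensional near its function.

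Theorem 4.1 has to control all parameters with nearby functions. These parameters need not be close to one another (Berner et al., 2019; Petersen et al., 2021), and they may diverge. We know of no earlier example of a forced loss of functional dimension in an architecture that has identifiable parameters.

## 3. Notation and Background

Let $\sigma(t)=\max\{0,t\}$. An architecture $(n_0,\dots,n_d)$ has hidden layers $1,\dots,d-1$. A parameter $\theta$ defines
$$h^0(x)=x,\qquad h^\ell=\sigma(W^\ell h^{\ell-1}+b^\ell)\quad(1\le\ell<d),\qquad F_\theta=W^dh^{d-1}.$$
As in Grigsby et al. (2023), there is no output bias; adding one would not affect the proofs. We write $D$ for the number of parameters and $N$ for the number of hidden neurons.

A hidden neuron $v$ has pre-activation $z_v:\mathbb R^{n_0}\to\mathbb R$, output $h_v=\sigma(z_v)$, and *bent hyperplane* $Z_v=\{z_v=0\}$. Its *row* consists of its incoming weights and its bias. Let $V^\ell$ be the span of $1$ and the coordinates of $h^\ell$. Choosing a neuron of layer $\ell+1$ amounts to choosing an element of $V^\ell$.

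Two parameters are *equivalent* if they differ by (P) and (S). The *fiber* of $\theta$ is $\{\eta:F_\eta=F_\theta\}$, and $\theta$ has *no hidden symmetries* if every point of its fiber is equivalent to $\theta$.

The *functional dimension* $\dim_{\rm fun}(\theta)$ is the largest rank of the Jacobian of $\theta\mapsto(F_\theta(x))_{x\in\mathcal X}$, over finite sets $\mathcal X$ of points at which $(\theta,x)\mapsto F_\theta(x)$ is smooth. The *function space* is the set of all $F_\theta$, with the topology of uniform convergence on compact sets. The *dimension* of a set of network functions is the largest dimension of its restriction to a finite set of inputs. For the sets we consider, these restrictions are semialgebraic.

## 4. Main Results

**Theorem 4.1.** *Let $n_0\ge2$ and $d\ge4$, and suppose that*
$$n_1\ge4n_0+3,\qquad n_\ell\ge200\prod_{i=1}^{\ell-1}(n_i+1)^{n_0}\ \ (2\le\ell\le d-2),\qquad n_d\ge n_{d-1}\ge2n_{d-2}.$$
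*Put $r=\lfloor n_2/2\rfloor$. There are a parameter $\theta^*$, a finite set $\mathcal X\subset\mathbb R^{n_0}$ and $\varepsilon>0$ such that every $\theta$ with $|F_\theta-F_{\theta^*}|<\varepsilon$ on $\mathcal X$ has the following properties.*

1. *The fiber of $\theta$ contains pairwise inequivalent parameters $\theta_{\lambda,\pi}$, indexed by $\lambda\in\mathbb R_{>0}^r$ and permutations $\pi$ of $r$ elements, and depending smoothly on $\lambda$.*
2. *$\dim_{\rm fun}(\theta)\le D-N-r$.*

No genericity or norm bound is imposed on $\theta$. Since the tolerance is positive, the conclusion survives small changes in the labels.

**Proof Sketch:** We build $\theta^*$ with the symmetry of Section 5. We then show that if $F_{\theta_k}\to F_{\theta^*}$, a subsequence of the $\theta_k$ has the same symmetry.

The limiting bends of the first $\ell-1$ layers of $\theta_k$ lie in boundedly many hyperplanes. We place all the bent hyperplanes of layer $\ell$ of $\theta^*$ close to one hypersurface that has more facets than this bound. Near a point of some facet, the lower layers of $\theta_k$ are then affine, and layer $\ell$ must spend all its neurons reproducing those of $\theta^*$. This matches the two layers neuron by neuron and lets us descend to layer $\ell-1$. Appendices A–C give the full proof. ∎

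**Corollary 4.2.** *For these architectures, the function space has dimension $D-N$, but it has a nonempty open subset of dimension at most $D-N-r$. No function in this subset is computed by a parameter without hidden symmetries.*

*Proof.* Grillo and Montúfar (2026) prove that the dimension is $D-N$ whenever the input and hidden widths are at least two. (Their output bias adds $n_d$ to both $D$ and the dimension.) The functions within $\varepsilon$ of $F_{\theta^*}$ on $\mathcal X$ form an open set, and their parameters form a semialgebraic set. By Appendix C and Proposition 5.2, every fiber of every evaluation map on that set has dimension at least $N+r$. ∎

**Theorem 4.3.** *Let $n_0\ge2$ and $d\ge2$. Let $\theta$ be any parameter of architecture $(n_0,\dots,n_d)$, let $K\subset\mathbb R^{n_0}$ be compact, and let $\varepsilon>0$. The architecture*
$$(n_0,\ n_1+2,\ \dots,\ n_{d-1}+2,\ n_d)$$
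*has a nonempty open set of parameters $\theta'$ that have no hidden symmetries and satisfy $|F_{\theta'}-F_\theta|<\varepsilon$ on $K$. Moreover, deleting the added neurons from $\theta'$ leaves a parameter within $\varepsilon$ of $\theta$.*

Empty hidden layers are allowed in $\theta$. Thus every architecture with input and hidden widths at least two occurs in the conclusion.

**Proof Sketch:** In each layer, one added neuron is inactive on $K$. Its outgoing weights can be made very large without changing the function there. We use them to steer the bent hyperplanes of the next layer through a common point outside $K$. From layer 2 on, the other added neuron has the opposite orientation, so that the layer is never entirely inactive. Appendix D gives a criterion for the absence of hidden symmetries, and Appendix E verifies it. ∎

## 5. A Mechanism That Data Can Force

Suppose a neuron is active on two separate regions, and different neurons of the next layer use its output on each. It is then doing two jobs, and the jobs may be scaled independently.

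**Definition 5.1.** A parameter is *$r$-split* if there are disjoint open sets $U_1,U_2\subset\mathbb R^{n_0}$, a set of $r$ *split neurons* in layer 2, and a partition of hidden layer 3 into groups $A$ and $B$, with the following properties.

1. Each split neuron has $z_v=z_v'+z_v''$ with $z_v',z_v''\in V^1$. The function $z_v'$ is zero on $U_2$ and nonpositive off $U_1$. The function $z''_v$ is zero on $U_1$ and nonpositive off $U_2$.
2. All outgoing weights of split neurons are negative.
3. For $w$ in layer 3, let $\bar z_w$ be $z_w$ with the terms from split neurons deleted. If $w\in A$, then $\bar z_w\le0$ wherever some $z_v''>0$. If $w\in B$, then $\bar z_w\le0$ wherever some $z'_v>0$.
4. No hidden row is zero, and the first-layer zero sets are distinct hyperplanes. The second-layer pre-activations are nonzero and pairwise non-proportional as functions on $U_1$. The $z_v''$ are nonzero and pairwise non-proportional.

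This property is invariant under (P) and (S).

**Proposition 5.2.** *An $r$-split parameter satisfies both conclusions of Theorem 4.1, and its fiber has dimension at least $N+r$.*

*Proof.* Define $\theta_{\lambda,\pi}$ by making two replacements for each split neuron $v$:
$$z_v\ \mapsto\ z_v'+\lambda_vz''_{\pi(v)},\qquad W^3_{wv}\ \mapsto\ W^3_{w,\pi(v)}/\lambda_v\quad(w\in B).$$
By (1), the new output of $v$ is $\sigma(z'_v)+\lambda_v\sigma(z''_{\pi(v)})$.

At a point where some $z'_v>0$, the pre-activations of group $A$ are unchanged, and by (2) and (3) group $B$ is off both before and after. At a point where some $z''_v>0$, the same holds with the groups exchanged. Everywhere else, all split neurons are off before and after. Hence $h^3$ is unchanged, and so is $F_\theta$.

By (4), an equivalence between $\theta_{\lambda,\pi}$ and $\theta_{\tilde\lambda,\tilde\pi}$ acts trivially on layer 1. Restricting to $U_1$ shows that it also acts trivially on layer 2. Then $\lambda_vz''_{\pi(v)}=\tilde\lambda_vz''_{\tilde\pi(v)}$ for all $v$, so $(\lambda,\pi)=(\tilde\lambda,\tilde\pi)$.

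The $N$ scalings and the $r$ variables $\lambda_v$ give a smooth family through $\theta$ inside its fiber. It remains to show that their $N+r$ tangent vectors are independent. In a vanishing linear combination, the first-layer scalings have coefficient zero, because the rows are nonzero. In layer 2 we obtain relations $a_vz_v+\mu_vz''_v=0$, with the second term absent if $v$ is not split. Restricting to $U_1$ gives $a_v=0$, and then $\mu_v=0$. The remaining coefficients vanish layer by layer. ∎

The moves in the introduction follow a fiber until the activation regions are about to change. Here $\lambda$ ranges over all of $\mathbb R^r_{>0}$ and no such change occurs, since stronger inhibition of an inactive neuron leaves it inactive. Theorem 4.1 says that, for suitable data, no other way of fitting the data escapes the symmetry either.

## 6. Conclusions and Further Questions

Hidden symmetries can be necessary for approximation within a fixed architecture. They are never necessary once each hidden layer has two more neurons. In particular, every uniform approximation theorem for ReLU networks on compact sets, with at least two inputs, also holds for networks without hidden symmetries at that additive cost in width.

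Several questions remain open. Our forcing construction uses growing widths, which we have not optimized, and an output at least as wide as the last hidden layer. We have not settled whether data can force hidden symmetries with scalar output, with constant width, or at depth 3. We also do not know whether one extra neuron per layer suffices in Theorem 4.3; Theorem 4.1 shows that zero does not. Finally, Theorem 4.3 concerns the function on all of $\mathbb R^{n_0}$, and it does not assert that the parameters can be recovered from values on $K$.

## A. Limits of Networks and Wrinkled Functions

Put
$$C_0=1,\qquad C_\ell=\prod_{i=1}^\ell(n_i+1)^{n_0},\qquad H_\ell=\sum_{j=1}^\ell n_jC_{j-1}.$$
In particular $H_1=n_1$. A subscript $k$ marks objects belonging to a parameter $\theta_k$.

**Lemma A.1.** *Every sequence of parameters has a subsequence with the following property. For each hidden layer $\ell$ there is a union $\mathcal H_\ell$ of at most $H_\ell$ hyperplanes such that, on any closed ball missing $\mathcal H_\ell$, the map $h_k^\ell$ is affine for all large $k$.*

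*Proof.* We inductively construct at most $C_\ell$ disjoint open convex cells covering the complement of $\mathcal H_\ell$. Each cell carries a sequence of affine maps that agrees with $h_k^\ell$ on any given compact subset for large $k$. At level $0$ the only cell is $\mathbb R^{n_0}$.

On a cell of level $\ell-1$, each pre-activation of layer $\ell$ is given by a sequence of affine functions. Pass to a subsequence in which each such sequence is identically zero or converges after normalization to unit norm. The nonzero limits vanish on at most $n_\ell$ hyperplanes, which cut the cell into at most $(n_\ell+1)^{n_0}$ pieces. On compact subsets of a piece, all signs are eventually constant. Adding these hyperplanes to $\mathcal H_{\ell-1}$, for every cell, gives $\mathcal H_\ell$. ∎

**Lemma A.2.** *Let $a_1,\dots,a_s$ be affine functions whose zero sets are distinct hyperplanes, each meeting an open set $O$. Suppose that affine functions $a_{i,k}$, square matrices $M_k$ and vectors $c_k$ satisfy*
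$$M_k\big(\sigma(a_{i,k})\big)_{i\le s}+c_k\ \longrightarrow\ \big(\sigma(a_i)\big)_{i\le s}\qquad\text{almost everywhere on }O.$$
*Then, after passing to a subsequence and permuting and positively rescaling the $a_{i,k}$, with compensating changes in the columns of $M_k$, we have $a_{i,k}\to a_i$, $M_k\to I$ and $c_k\to0$.*

*Proof.* Normalize the $a_{i,k}$ and pass to limits as above. Away from the limiting hyperplanes, the left side is locally affine for large $k$, so the right side is locally affine. Each of the $s$ given hyperplanes is therefore one of the at most $s$ limiting hyperplanes. We may thus arrange that $a_{i,k}\to\pm a_i$.

Near a point of $O$ that lies only on the $i$th hyperplane, subtract the affine formulas on its two sides. The result says that the $i$th column of $M_k$, multiplied by $\pm a_{i,k}$, tends to the $i$th unit vector multiplied by $a_i$. Hence $M_k\to I$.

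The $i$th entry of $c_k$ now tends to $\sigma(a_i)-\sigma(\pm a_i)$ almost everywhere on $O$. With the minus sign this is the nonconstant function $a_i$, which is impossible. So the sign is plus, and $c_k\to0$. ∎

**Definition A.3.** A function $f\in V^\ell$ is *wrinkled* if there are $H_\ell+1$ closed balls, centered on $\{f=0\}$, such that:

- no pre-activation of layers $1,\dots,\ell$ has a zero in any of the balls;
- the affine restrictions of $f$ to the balls are nonconstant and define distinct hyperplanes;
- on some ball, an element of $V^\ell$ has gradient independent of that of $f$.

The union $O$ of the balls is a *window* for $f$. Its balls may be replaced by smaller ones inside them, centered on $\{f=0\}$. Being wrinkled is preserved by small perturbations of layer $\ell$, with the coefficients of $f$ held fixed.

Layer $\ell+1$ *follows $f$ on $O$* if, given any $H_\ell$ hyperplanes, some closed ball inside $O$ misses them all and has this property: the zero sets of the neurons of layer $\ell+1$ are distinct hyperplanes there, and each meets its interior.

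**Lemma A.4.** *Suppose that every pre-activation of layer $\ell+1$ is sufficiently close on $O$ to $f$ or to $-f$, and that on each ball of $O$ they define distinct hyperplanes. Then layer $\ell+1$ follows $f$ on $O$.*

*Proof.* We claim there is $\rho>0$ such that any $H_\ell$ hyperplanes miss some ball of radius $\rho$ that lies in a ball of $O$ and is centered on $\{f=0\}$. Otherwise take counterexamples with $\rho\to0$, and pass to a subsequence in which each hyperplane converges or leaves every compact set. One of the $H_\ell+1$ hyperplanes of $f$ is not among the limits. It has a point in the interior of its ball that is off all the limits, a contradiction.

A function sufficiently close to $\pm f$ changes sign on every such ball of radius $\rho$. ∎

The next lemma produces quadratically many facets from linearly many neurons.

**Lemma A.5.** *Let $f\in V^{\ell-1}$ be wrinkled, let $K$ be a compact set containing no zero of $f$, and put $m=\lfloor\sqrt{H_\ell}\rfloor+1$. Inside any window for $f$ there are a ball $O_*$ and a window $O$, and there is $\psi\in V^{\ell-1}$, such that the following holds for all small $\delta>0$. Put*
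$$X=(f+\sqrt\delta\,\psi)/\delta,\qquad Y=(f-\sqrt\delta\,\psi)/\delta.$$

1. *The map $(X,Y)$ is affine on $O_*$, and the image of the interior of $O_*$ contains $[-5m,5m]^2$.*
2. *Suppose layer $\ell$ contains the $4m+2$ "grid neurons" with pre-activations $\delta(X-j)$ and $\delta(Y-j)$, $1\le j\le2m+1$. Suppose also that no pre-activation of layer $\ell$ is identically zero on $O_*$. Then there is a function $\Lambda:\mathbb R\to[0,2/3]$, zero at odd integers and outside $[1,2m+1]$, such that*
$$g=\Lambda(X)+\Lambda(Y)$$
*belongs to $V^\ell$ and satisfies $g\le2/3$ on $K\cup O$. Moreover, $1-g$ is wrinkled, with a window in $O_*\cap\{1<X,Y<2m+1\}$.*

Note that the grid neurons tend to $f$ as $\delta\to0$.

*Proof.* Let $O_*$ be a ball of the given window on which some $\psi_0\in V^{\ell-1}$ has gradient independent of that of $f$. The values of $\psi_0$ on $\{f=0\}\cap\operatorname{int}O_*$ fill an interval. Choose $c$ in this interval so that $\psi=\psi_0-c$ is not identically zero on $\{f=0\}$ in any of the balls. Shrink the balls to obtain a window $O$ containing no zero of $\psi$. Since $f$ and $\psi$ have independent gradients and a common zero inside $O_*$, part (1) holds.

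Let $\Lambda$ be affine between consecutive integers, with $\Lambda(2i)=a_i\in(1/2,2/3)$ for $1\le i\le m$, and zero at all other integers. Then $g\in V^\ell$. If $g>2/3$ at a point, both $X$ and $Y$ lie in $[1,2m+1]$ there. This gives $|f|\le(2m+1)\delta$ and $|\psi|\le m\sqrt\delta$. For small $\delta$ this cannot happen on $K\cup O$, where $f$ and $\psi$ have no common zero.

On the square $[2i,2i+1]\times[2j,2j+1]$, the equation $g=1$ reads
$$a_i(2i+1-X)+a_j(2j+1-Y)=1.$$
This line meets the interior of the square, since $a_i+a_j>1$. For generic $a_1,\dots,a_m$, the resulting $m^2>H_\ell$ hyperplanes differ from one another and from the zero sets of layer $\ell$ in $O_*$. Small balls on them form a window. On these balls, $\sigma(X-1)$ has gradient independent of that of $g$. ∎

## B. Construction of the Target Network

Write $n=n_0$ and $\xi=x_1+\dots+x_n$. Let $U_1$ and $U_2$ be the open $\ell^1$-balls of radius $3/2$ about $p_1=0$ and $p_2=(3,\dots,3)$.

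For $2\le\ell\le d-2$, the hypotheses of Theorem 4.1 give $H_\ell\le2n_\ell C_{\ell-1}\le n_\ell^2/100$. The grid in layer $\ell$ therefore uses at most $0.4n_\ell+6\le n_\ell/2-3$ neurons.

### B.1. The first layer

Fix a small $\tau>0$, and put $\kappa=n_1-2n-1\ge2n+2$. The first layer has three kinds of pre-activations:

- pairwise non-proportional linear forms $l_1,\dots,l_\kappa$, each within $\tau^2$ of one of the forms $\pm x_i$, with all $2n$ of these forms used;
- $s_0=\xi-3$ and $s_i=\xi-2+\tau(x_i-\xi/n)$ for $1\le i\le n$;
- $x_i-3$ for $1\le i\le n$.

The $s_i$ form a basis of the affine functions. They are negative on $\overline U_1$ and positive on $\overline U_2$. Each $l_j$ has no zero in $\overline U_2$, and each $x_i-3$ is negative on $\overline U_1$.

Let $\nu=\sum_j\omega_j\sigma(l_j)$, where $1/\omega_j$ is the number of forms assigned to the same $\pm x_i$ as $l_j$. Then $\nu$ is convex, and $\nu(x)=(1+O(\tau^2))\|x\|_1$.

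**Lemma B.1.** *For small fixed $\tau$, the following holds for this first layer and for all first layers sufficiently close to it. Let $V'$ and $V''$ be the subspaces of $V^1$ vanishing on $U_2$ and on $U_1$, respectively.*

1. *$V^1=V'\oplus V''$, and $V''$ is spanned by the outputs of the last two kinds of neurons. An element of $V'$ is determined, continuously in the first layer, by its coefficients on $1$ and on the outputs of the first kind.*
2. *For the unperturbed layer, let $y'\in V'$ equal $1-\nu$ on $U_1$, and let $y''\in V''$ equal $1-\|x-p_2\|_1$ on $U_2$. Every element of $V'$ with coefficients close to those of $y'$ is nonpositive off $U_1$. Every element of $V''$ with coefficients close to those of $y''$ is nonpositive off $U_2$.*

*Proof.* The functions $1,\sigma(l_j)$ are independent on $U_1$, where the other outputs vanish. Those other outputs are independent on $U_2$. Any combination of $1$ and the $\sigma(l_j)$ is affine on $U_2$, so subtracting a unique combination of the $\sigma(s_i)$ puts it in $V'$. These facts persist under small perturbations, and they prove (1).

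Given an element of $V'$, drop its constant term and replace each $\sigma(a)$ by $\sigma(-a)$ whenever $a>0$ on $U_2$. This changes the function by an affine function that vanishes on $U_2$, so it does not change it at all. Elements of $V''$ already have no constant term.

On $U_2$ we have $\nu-1=\frac2n\sum_{i\ge1}s_i-s_0+O(\tau^2)$, and expansion in the basis $s_i$ magnifies errors by $O(1/\tau)$. So as $\tau\to0$, these expansions of $y'$ and $y''$ converge term by term, with nonzero limiting coefficients. After collecting equal terms, which have equal signs, the limits are
$$y_1=-2\sum_i\sigma(-x_i)-\sigma(3-\xi)+2\sigma(2-\xi),$$
$$y_2=-2\sum_i\sigma(x_i-3)-(3n-4)\sigma(\xi-2)+(3n-3)\sigma(\xi-3).$$
In each, only the last coefficient is positive. On the closed half-space supporting that last term, direct calculation gives $y_j=1-\|x-p_j\|_1$.

Now let $y$ be a sum whose terms are within $\eta$ of the limiting terms of $y_j$. Then $|y-y_j|=O(\eta)(1+\|x\|_1)$. If $y(x)>0$, some term with positive coefficient is active at $x$, so $x$ is within $O(\eta)(1+\|x\|_1)$ of that half-space. It follows that
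$$\|x-p_j\|_1<1+O(\eta)(1+\|x\|_1).$$
For small $\eta$ this forces $x\in U_j$, which proves (2). ∎

Put $\varphi=\nu-1\in V^1$. Its zero set lies in $U_1$ and bounds a convex polytope, with one facet for each chamber of the arrangement $\{l_j=0\}$. There are at least $2\kappa>n_1=H_1$ chambers, as one sees by restricting to a generic plane through $0$. On the chamber containing $(1,\dots,1)$, two non-proportional $l_j$ are positive. Hence $\varphi$ is wrinkled, with a window in $U_1$.

For small $\tau$ we have $\varphi\le0.6$ on $\overline U_1$ and $\varphi\ge3.4$ on $\overline U_2$. Every first-layer hyperplane meets $\{0<\varphi<5/2\}$. Let $K_1$ be a union of closed balls in this set, one centered on each hyperplane.

### B.2. The second layer

Apply Lemma A.5 to $\varphi$ and $K_1$. We obtain a window $O_1\subset U_1$, a ball $O_*\subset U_1$, and functions $X,Y$. Put $t=(X+Y)/2=\varphi/\delta$. Before a final perturbation, layer 2 consists of:

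- $r$ *split* neurons with pre-activation $y'+y''$, which equals $-\varphi$ on $U_1$;
- $n_2-r$ *ordinary* neurons: the grid neurons, one neuron $\varphi$, one neuron $\varphi-(2m+2)\delta$, and copies of $\varphi-\delta$ for all the rest.

With $g$ from Lemma A.5, define two elements of $V^2$:
$$f_A=1-g-\tfrac13\sigma\big(\varphi-(2m+2)\delta\big)-\frac1{10r}\sum_{v\text{ split}}h_v,$$
$$f_B=-1+2\sigma(t)-2\sigma(t-1)-g-\frac1{10r}\sum_{v\text{ split}}h_v.$$
Write $\bar f_A,\bar f_B$ for these functions without their last term. That term lies in $[-0.1,0]$. For small $\delta$ we have the following estimates.

- On $K_1\cup\overline U_2$, both $X$ and $Y$ exceed $2m+1$, so $g=0$. Hence $f_A>0$ on $K_1$, and $\bar f_A<0<f_B$ on $\overline U_2$.
- On $U_1\cap\{g\le2/3\}$ we have $f_A\ge1/30$. This set contains $O_1$. It also contains $\{\varphi\le0\}$, where $X\le0$ or $Y\le0$.
- On $U_1\cap\{g\le2/3,\ t\ge1\}$ we have $f_B\ge1/3$.
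- On $\{\varphi\le\delta/4\}$ we have $\bar f_B\le-1/2$.

Every ordinary neuron other than $\varphi$ vanishes at an interior point of $O_*$ where $t\ge1$ and one of $X,Y$ equals $3$. At such a point $g\le2/3$. Let $E\subset O_*$ be a union of closed balls about these points, small enough that $f_A>0$, $f_B>0$ and $\varphi>\delta/4$ on $E$.

Let $G_1,G_2$ be small closed balls about $p_1,p_2$. Let $G_3\subset U_2$ be a closed ball centered on $\{y''=0\}$ and missing the first-layer hyperplanes. Put
$$K_A=K_1\cup O_1\cup E\cup G_1,\qquad K_B=E\cup\overline U_2,\qquad K_2=K_A\cup K_B.$$

Fix $\delta$ small enough for the estimates above and for Lemma A.4. Keep the neuron $\varphi$ and one copy of $\varphi-\delta$ fixed; these supply $\sigma(t)$ and $\sigma(t-1)$. Perturb all other rows of layer 2 slightly and generically, keeping the coefficients of $f_A$ and $f_B$. Strict inequalities on compact sets persist, and coincident hyperplanes separate. We obtain the following properties.

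**(L1)** Layer 2 follows $\varphi$ on $O_1$. The ordinary pre-activations are positive on $K_1$ and span $V^1$.

**(L2)** For split $v$, the components $z'_v\in V'$ and $z''_v\in V''$ lie in the open neighborhoods of $y'$ and $y''$ given by Lemma B.1. The function $z_v$ is positive on $G_1\cup G_2$ and negative on $\overline U_1\cap\{\varphi\ge\delta/4\}$. In $G_3$, the split neurons vanish on distinct hyperplanes meeting its interior.

**(L3)** The constant $1$ and the ordinary outputs are independent on $E$. Indeed, each ordinary output except $\sigma(\varphi)$ has its own bend there, and $\sigma(\varphi)$ is nonconstant.

**(L4)** We have $f_A>0$ on $K_A$, $f_B>0$ on $K_B$, $\bar f_A<0$ on $\overline U_2$, and $\bar f_B<0$ on $\{\varphi\le\delta/4\}$. In particular, $f_A$ has no zero in $K_2$.

**(L5)** The function $f_A$ is wrinkled, with a window on which $f_A=f_B$. Indeed, both equal $1-g$ on the window of Lemma A.5, where $1<t<2m+1$.

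### B.3. The remaining layers

Layer 3 consists of a group $A$ of $n_3-r$ neurons close to $f_A$ and a group $B$ of $r$ neurons close to $f_B$. If $d\ge5$, apply Lemma A.5 to $f_A$ and $K_2$, and include the grid neurons in $A$. This gives a window $O_2$, inside the one from (L5), and a wrinkled function $f_3\in V^3$ that is positive on $K_3=K_2\cup O_2$. If $d=4$, let $O_2$ be the window from (L5), and define $K_3$ in the same way.

After a small generic perturbation, the following holds.

**(L6)** Layer 3 follows $f_A$ on $O_2$. Each of its neurons satisfies the inequalities that (L4) gives for its group, and all weights from split neurons are negative. The pre-activations of $A$ span $V^2$. The $r\times r$ matrix of weights from the split neurons to $B$ is invertible.

For $4\le\ell\le d-1$, take all neurons of layer $\ell$ close to $f_{\ell-1}$. If $\ell\le d-2$, include the grid from Lemma A.5 for $f_{\ell-1}$ and $K_{\ell-1}$. This gives a window $O_{\ell-1}$ and a wrinkled $f_\ell$ that is positive on $K_\ell=K_{\ell-1}\cup O_{\ell-1}$. For $\ell=d-1$, use any window and define $K_\ell$ by the same formula. Since $n_\ell\ge n_{\ell-1}+1$, a small generic perturbation gives the last property.

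**(L7)** For $\ell\ge4$, layer $\ell$ follows $f_{\ell-1}$ on $O_{\ell-1}$. Its pre-activations are positive on $K_{\ell-1}$ and span $V^{\ell-1}$.

Finally, choose $W^d$ so that $F_{\theta^*}=(h^{d-1},0,\dots,0)$.

## C. Proof of Theorem 4.1

By Proposition 5.2, it suffices to find $\mathcal X$ and $\varepsilon$ that force $\theta$ to be $r$-split. Suppose there are none. Enumerating $\mathbb Q^{n_0}$, we obtain parameters $\theta_k$, none of them $r$-split, with $F_{\theta_k}\to F_{\theta^*}$ at every rational point.

Pass to the subsequence of Lemma A.1. Off $\mathcal H_{d-1}$ the functions $F_{\theta_k}$ are locally affine for large $k$, so they converge to $F_{\theta^*}$ almost everywhere. Below, convergence on a set means convergence almost everywhere on it. We pass to subsequences and apply (P) and (S) to the $\theta_k$ freely.

We use one elementary fact repeatedly. Suppose $u_{i,k}\to u_i$ on an open set where the continuous functions $u_i$ are linearly independent. If $\sum_i a_{i,k}u_{i,k}\to\sum_i a_iu_i$ there, then $a_{i,k}\to a_i$. To see this, evaluate at finitely many points of convergence where the matrix of values of the $u_i$ is invertible.

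**Step 1: descent through the layers.** Call layer $\ell$ *exposed on $K$* if $M_kh_k^\ell+c_k\to h^\ell$ on $K$ for some matrices $M_k$ and vectors $c_k$.

Suppose this holds, and that layer $\ell$ of $\theta^*$ follows a function on a window contained in $K$. Then Lemma A.2 applies on a ball missing $\mathcal H_{\ell-1}$. After (P) and (S) in layer $\ell$, it gives $M_k\to I$ and $c_k\to0$. Hence $h^\ell_k\to h^\ell$ on all of $K$. In particular, $z_{w,k}\to z_w$ on $K\cap\{z_w>0\}$ for every $w$ in layer $\ell$. These operations do not change the outputs of other layers.

Layer $d-1$ is exposed everywhere. By (L7), exposure of layer $\ell\ge4$ on $K_\ell$ implies exposure of layer $\ell-1$ on $K_{\ell-1}$. We arrive at $h^3_k\to h^3$ on $K_3$.

By (L6), group $A$ now exposes layer 2 on $K_A$. Since $O_1\subset K_A$, we get $h^2_k\to h^2$ on $K_A$. By (L1), the ordinary neurons then expose layer 1 on $K_1$. Applying Lemma A.2 on the interior of $K_1$ shows that the first-layer rows of $\theta_k$ converge to those of $\theta^*$.

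**Step 2: the rows determined on $K_A$.** The functions $1,h^1$ are independent on $K_1$, so the rows of the ordinary neurons converge. The functions $1,h^2$ are independent on $O_1$, so the rows of group $A$ converge.

For split $v$ and large $k$, write $z_{v,k}=z'_{v,k}+z''_{v,k}$ using Lemma B.1 for the first layer of $\theta_k$. We have $z_{v,k}\to z_v$ on $G_1$, where $1$ and the $\sigma(l_j)$ are independent. Thus the coefficients of $z'_{v,k}$ converge to those of $z'_v$.

By (L2), the split neurons of $\theta_k$ are then off on $\overline U_1\cap\{\varphi\ge\delta/4\}$ for large $k$, and in particular on $E$. For $w\in B$ we have $z_{w,k}\to z_w$ on $K_B\supset E$. By (L3), the coefficients of $\bar z_{w,k}$ converge to those of $\bar z_w$.

**Step 3: the second region.** Subtracting $\bar z_{w,k}$ from $z_{w,k}$ gives
$$\sum_{v\text{ split}}W^3_{wv,k}\,h_{v,k}\ \longrightarrow\ \sum_{v\text{ split}}W^3_{wv}\,h_v\qquad\text{on }U_2,\quad w\in B.$$
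Multiply by the inverse of the matrix in (L6), and apply Lemma A.2 on $G_3$. This time we leave $\theta_k$ unchanged. We obtain a permutation $\pi$ of the split neurons and numbers $\beta_{v,k}>0$ such that
$$h_{v,k}/\beta_{v,k}\to h_{\pi(v)}\ \text{ on }U_2,\qquad \beta_{v,k}W^3_{wv,k}\to W^3_{w,\pi(v)}<0\quad(w\in B).$$
On $G_2$ the function $z_{\pi(v)}$ is positive, and the outputs spanning $V''$ are independent. Hence the coefficients of $z''_{v,k}/\beta_{v,k}$ converge to those of $z''_{\pi(v)}$. No bound on $\beta_{v,k}$ is needed.

**Step 4: conclusion.** We check Definition 5.1 for large $k$. Condition (1) follows from Lemma B.1 and Steps 2 and 3. Condition (2) follows from Step 2 for group $A$ and from Step 3 for group $B$.

Each $\bar z_{w,k}$ converges uniformly on compact sets. It is therefore negative on $\overline U_2$ if $w\in A$, and on $\{\varphi\le\delta/4\}$ if $w\in B$. These two sets contain $\{z''_{v,k}>0\}$ and $\{z'_{v,k}>0\}$, respectively. This gives (3).

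No hidden row is zero, because each hidden output converges to a nonconstant function on some ball. The other requirements of (4) hold for the limits found above, so they hold for large $k$. Thus $\theta_k$ is $r$-split, a contradiction. ∎

## D. A Criterion for the Absence of Hidden Symmetries

Call a parameter *free* if its coordinates are algebraically independent over $\mathbb Q$. Call it *transparent* if, at every input, each of the layers $2,\dots,d-1$ has a neuron with positive pre-activation. The next lemma is a form of the supertransversality of Masden (2022).

**Lemma D.1.** *Let $\theta$ be free, and let $\mathcal N$ be the set of hidden neurons whose pre-activations vanish at a point $x$. Near $x$,*
$$z_v=a_v+\sum_u c_{vu}h_u\qquad(v\in\mathcal N),$$
*where $u$ runs over the neurons of $\mathcal N$ in layers below $v$. The $a_v$ are affine, vanish at $x$, and have independent gradients. If $u$ is in the layer directly below $v$, then $c_{vu}$ is the weight from $u$ to $v$.*

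*Proof.* Near $x$, every ReLU outside $\mathcal N$ acts as the identity or as zero. Substituting gives the formula. The gradients of the $a_v$ are polynomials in the weights. The constant term of $a_v$ is the bias $b_v$ plus a linear form in the biases of lower layers, with coefficients polynomial in the weights.

If the gradients were dependent, there would be a relation among them over the field generated by the weights. The same combination of the $a_v$ would be constant, and hence zero. Taking $v$ in the highest layer involved, its constant term gives a nontrivial relation for $b_v$. This contradicts freeness. ∎

The formula is triangular, so the $z_v$ with $v\in\mathcal N$ extend to piecewise linear coordinates near $x$. Thus each $Z_v$ is a piecewise linear manifold, and any $j$ of the $Z_v$ meet in codimension $j$ or not at all.

Where exactly two of them meet, they form four half-hyperplanes about a common flat. Opposite halves, in cyclic order, belong to the same neuron, and adjacent halves make an angle less than $\pi$. The zero set of a neuron can bend there only if the other neuron is in a lower layer. It does bend if the other is in the layer directly below.

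If $\theta$ is also transparent, then $F_\theta$ fails to be locally affine at every point of every $Z_v$. Indeed, near a point where only $z_v$ vanishes, $F_\theta$ is an affine function plus a vector multiple of $h_v$. The entries of this vector are nonempty sums of distinct monomials in the weights, one for each active path from $v$ to an output, so they are nonzero. Such points are dense in $Z_v$.

**Proposition D.2.** *Let $\theta$ be free and transparent. Suppose that a connected component $S_v$ of each $Z_v$ can be chosen so that, for $1\le\ell\le d-2$:*

- **(a)** *some neuron $e$ of layer $\ell+1$ has $S_e\cap S_v\ne\emptyset$ for all $v$ in layer $\ell$;*
- **(b)** *for each $w$ in layer $\ell+1$, the functions $1,h^\ell$ are independent on every neighborhood of $S_w$.*

*Then no parameter in some neighborhood of $\theta$ has a hidden symmetry.*

*Proof.* **Step 1: $S_w$ determines the row of $w$.** Let $w$ be in layer $\ell+1$. Let $g$ be an affine function plus a linear combination of outputs of layers at most $\ell$, and suppose $g=0$ on $S_w$. We claim that $g=\mu z_w$ near $S_w$, for a constant $\mu$.

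Near a point of $S_w$, each orthant of the local coordinates has a facet in $Z_w$. So $g$ is a multiple of $z_w$ on each orthant. If two orthants differ only in the sign of a neuron other than $w$, the multiples agree by continuity. If they differ only in the sign of $w$, then $g$ and $z_w$ each have the same affine formula on both, so the multiples agree again. Connectedness of $S_w$ proves the claim.

By (b), the rows that define functions vanishing on $S_w$ are therefore exactly the multiples of the row of $w$. For first-layer neurons this is immediate.

**Step 2: every competitor is equivalent to a free parameter.** Let $\Bbbk$ be the field generated by the coefficients of the affine pieces of $F_\theta$. The hyperplanes spanned by facets of the $Z_v$ are defined over $\Bbbk$, as one sees by subtracting adjacent pieces.

For this step only, rescale $\theta$ so that every bias is $\pm1$. Its $D-N$ weights are then algebraically independent. If the layers below $w$ have entries in $\Bbbk$, vanishing on $S_w$ is a linear system over $\Bbbk$. By Step 1 and the normalization, the row of $w$ has entries in $\Bbbk$ as well. The outputs of the last hidden layer are independent, since each has its own bend, so $W^d$ also has entries in $\Bbbk$. Hence $\Bbbk$ has transcendence degree at least $D-N$.

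Now suppose $F_\eta=F_\theta$. Rescale $\eta$ from the first layer upward. Make each nonzero bias $\pm1$, and in each row with zero bias make the first weight $0$ or $\pm1$. The resulting coordinates generate a field containing $\Bbbk$. At least $N$ of them are rational, and more than $N$ if some bias is zero. So no bias is zero, and the weights are algebraically independent. Rescaling the neurons by $N$ further algebraically independent positive numbers makes $\eta$ free.

**Step 3: matching neurons.** Every $Z_v$ lies in the union of the bent hyperplanes of $\eta$, because $F_\theta$ bends along it. Let $T$ be the set where at least three pre-activations of $\theta$, or at least three of $\eta$, vanish. It is a closed polyhedral set of codimension at least three, so $S_v\setminus T$ is connected.

Near a point of $S_v\setminus T$, the bent hyperplanes of each network form either one hyperplane or four half-hyperplanes. If $\theta$ has four, then $\eta$ has the same four, with the same opposite pairs. If $\theta$ has one and $\eta$ has four, the hyperplane is the union of an opposite pair. In every case, $Z_v$ locally equals the zero set of exactly one neuron $\hat v$ of $\eta$. By connectedness, $\hat v$ is the same throughout $S_v\setminus T$.

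For $e$ and $v$ as in (a), the intersection $S_e\cap S_v$ has a point outside $T$. There $Z_e$ bends along $Z_v$, so $\hat e$ lies in a higher layer than $\hat v$. Downward induction from layer $d-1$ shows that if $v$ is in layer $\ell$, then $\hat v$ is in a layer at most $\ell$.

**Step 4: matching rows.** Suppose that, after (P) and (S), the layers of $\eta$ below $\ell$ equal those of $\theta$. Let $v$ be in layer $\ell$. Distinct bent hyperplanes of $\theta$ share no facet, so $\hat v$ lies in layer $\ell$. By Step 1, its row is a nonzero multiple of the row of $v$. The rows of $\theta$ are pairwise non-proportional, so $v\mapsto\hat v$ is a bijection of layer $\ell$. After (P) and (S), we have $z_{\hat v}=\pm z_v$.

Let $I$ be the set of $v$ with the minus sign. For these, $h_{\hat v}=h_v-z_v$. Suppose first that $\ell\le d-2$, and take $e$ as in (a). By the same reasoning, $\hat e$ lies in layer $\ell+1$, and Step 1 gives $z_{\hat e}=\mu z_e$ near $S_e$. Comparing bends along each $S_v$ shows that the weights of $\hat e$ are $\mu W^{\ell+1}_{ev}$, and in particular $\mu\ne0$. Therefore
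$$\sum_{v\in I}W^{\ell+1}_{ev}z_v$$
is constant near $S_e$.

If some $v$ belongs to $I$, take gradients at a point of $S_e\cap S_v\setminus T$. There $\nabla z_v\neq0$, and all the gradients depend only on layers at most $\ell$. This contradicts freeness, so $I$ is empty. For $\ell=d-1$, the same argument applies with an output coordinate in place of $z_e$, since the outputs of the two networks agree everywhere.

By induction all hidden layers agree, and then so do the output weights. Thus $\theta$ has no hidden symmetries.

Finally, having no hidden symmetries is a first-order condition over the reals with rational coefficients. By the Tarski–Seidenberg theorem, it is determined by the signs of finitely many nonzero rational polynomials. None of them vanishes at a free parameter, so the condition holds on a neighborhood of $\theta$. ∎

## E. Proof of Theorem 4.3

Perturb $\theta$ so that all its biases are nonzero and every first-layer neuron has a nonzero weight on $x_1$. Call its neurons *old*. We build the enlarged network one layer at a time. For an old neuron $w$ above layer 1, put
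$$o_w=b_w+\sum_{v\text{ old}}W_{wv}h_v,$$
where the coefficients come from $\theta$ and the $h_v$ come from the network being built.

All the geometry takes place in the $(x_1,x_2)$-plane $\Pi$, and we use the following *persistence* principle. Let a piecewise linear function $f$ vanish on a compact arc $\gamma$. Suppose that, in suitable linear coordinates, $\gamma$ is a graph over the first coordinate, and that near $\gamma$ the derivative of $f$ in the second coordinate is at least some $c>0$. If $\tilde f-f$ has small values and small Lipschitz constant near $\gamma$, then in a thin strip about $\gamma$ the zero set of $\tilde f$ is a graph close to $\gamma$. This follows from monotonicity and the intermediate value theorem. A continuous function that takes both signs on $\gamma$ also does so on the new arc.

**The induction hypothesis.** Write $e,q$ for the two added neurons of layer $\ell$. We require that the coordinates of layers $1,\dots,\ell$ be algebraically independent. We also require an open convex set $\Delta\subseteq\Pi$, missing the bent hyperplanes of the layers below $\ell$, with the following properties.

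1. For each $v$ in layer $\ell$, the set $Z_v\cap\Delta$ is the nonempty intersection of $\Delta$ with a line. We let $S_v$ be the component of $Z_v$ containing it.
2. The affine functions $z_e,z_q$ on $\Delta$ have independent gradients. The segment $J$ from $(z_e,z_q)=(0,1)$ to $(1,0)$ lies in $\Delta$, and every old $z_v$ of layer $\ell$ takes both signs on $J$.
3. If $\ell=1$, then $\Delta=\Pi$ and $z_e,z_q<0$ on $K$. Every old $z_v$ takes both signs on the ray $\{z_e=z_q>0\}$ in $\Pi$, and is nonzero at the midpoint of $J$.
4. If $\ell\ge2$, then $z_e<0$ and $z_q>1$ on $K$. Every old $z_v$ of layer $\ell$ takes both signs on $Z_e\cap\Delta$. For each old neuron $w$ of the next hidden layer, $o_w$ has no zero in $\overline\Delta$.

**The first layer.** Choose translates $s$ of $x_1$ and $t$ of $x_2$ so that $t<0$ on $K$, and so that every old hyperplane meets the line $\{t=0\}\cap\Pi$ at a point with $s>0$. Put
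$$z_e=t+\delta s,\qquad z_q=2t+\delta s.$$
The ray in (3) is $\{t=0,\ s>0\}$. The endpoints of $J$ are $(s,t)=(-1/\delta,1)$ and $(2/\delta,-1)$. So (1)–(3) hold for small $\delta>0$, and they survive a small perturbation making the coordinates algebraically independent.

**The old neurons of layer $\ell+1$.** We choose a point $p$ in the interior of $J$, off all bent hyperplanes constructed so far, and make every old $z_w$ of layer $\ell+1$ vanish at $p$.

If $\ell=1$, let $p$ be the midpoint of $J$, and put
$$z_w=o_w-2o_w(p)h_e+R\,(h_e-h_q).$$
Take a compact segment of the ray in (3) that contains $p$ in its interior and on which every old $z_v$ takes both signs. As $R\to\infty$ we have $z_w/R\to h_e-h_q$. By persistence, $z_w$ has a zero arc through $p$ close to this segment.

If $\ell\ge2$, let $p$ be close to the endpoint $p_0$ of $J$ on $Z_e$, and put
$$z_w=o_w-\frac{o_w(p)}{h_e(p)}\,h_e.$$
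Take a compact segment of $Z_e\cap\Delta$ that contains $p_0$ in its interior and on which every old $z_v$ takes both signs. As $p\to p_0$, the function
$$z_e-h_e(p)\,o_w/o_w(p)$$
tends to $z_e$ in the sense required for persistence. So it has a zero arc through $p$ close to this segment. Since $o_w$ has constant sign on $\Delta$, we have $z_e>0$ on the arc. It is therefore a zero arc of $z_w$.

In both cases the arc meets $Z_v$ for every old $v$ in layer $\ell$. Its direction at $p$ is close to that of a level line of $z_e-z_q$ or of $z_e$. Hence it is transverse to $J$ and to the level line of $z_q$. On $K$ we have $z_w=o_w$.

Now choose a small open disc $\Delta'\subset\Delta$ about $p$ that misses the bent hyperplanes of layers at most $\ell$. The old outputs of layer $\ell+1$ vanish at $p$. So if $y$ is an old neuron of hidden layer $\ell+2$, then $o_y(p)=b_y\ne0$. We take $\Delta'$ small enough that no such $o_y$ has a zero in its closure.

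**The added neurons of layer $\ell+1$.** Put $g=1-h_e-h_q$ if $\ell=1$, and $g=h_e+h_q-1$ otherwise. Then $g>0$ on $K$. For large $M$, define
$$z_{e'}=\tfrac12-Mg,\qquad z_{q'}=\frac{1+h_q}{1+h_q(p)}-z_{e'}.$$
Then $z_{e'}<0$ and $z_{q'}>1$ on $K$.

The zero set of $g$ contains an arc in $\Delta$ obtained by prolonging $J$ slightly at both ends, along $z_q=1$ and $z_e=1$. Every pre-activation of layer $\ell$ takes both signs on this arc. Near the arc, $g$ is strictly monotone in any direction that increases both $z_e$ and $z_q$. Since $-z_{e'}/M\to g$ and $z_{q'}/M\to g$, both added neurons have nearby zero arcs. These pass through $\Delta'$ and meet $Z_v\cap\Delta\subseteq S_v$ for every $v$ in layer $\ell$.

On $\Delta'$, the gradients of $z_{e'}$ and $z_{q'}$ are independent. The new segment in (2) is
$$J'=\{h_q=h_q(p),\ |g|\le1/(2M)\}\cap\Delta',$$
and its midpoint is $p$. The line $Z_{e'}\cap\Delta'$ is parallel to $J$, at distance $O(1/M)$ from $p$. By the transversality noted above, every old $z_w$ of layer $\ell+1$ takes both signs on $J'$ and on $Z_{e'}\cap\Delta'$. Thus (1), (2) and (4) hold for layer $\ell+1$ and $\Delta'$.

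Perturb layer $\ell+1$ so that all coordinates chosen so far are algebraically independent, and so that the sum of the rows of $e'$ and $q'$ has positive entries. This is possible with an arbitrarily small perturbation, because that sum already has nonnegative entries. Now $z_{e'}+z_{q'}>0$ everywhere, so the layer always has an active neuron. The induction hypothesis and all the arcs persist.

**Verification of the criterion.** Condition (a) of Proposition D.2 holds with $e'$. For (b), suppose a combination of $1$ and the outputs of layer $\ell$ vanishes near $S_w$. If $S_w$ meets $Z_v$, the coefficient of $h_v$ is zero, because nearby there are points where only $h_v$ bends. This proves (b) for $e'$ and $q'$. For old $w$ it leaves only $1,h_e,h_q$, and these are independent near every point of $S_w\cap\Delta'$.

To finish, extend $W^d$ by zero columns and perturb it so that the whole parameter is free. It is transparent, and Proposition D.2 applies.

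Before each perturbation, every old pre-activation above layer 1 equals $o_w$ on $K$. Each perturbation is chosen after the lower layers are fixed. It can therefore be made to change the rows of its layer, and their pre-activations on $K$, by less than any prescribed amount. These errors propagate through the functions $o_w$, so they are magnified by a factor depending only on $\theta$. We can thus meet both $\varepsilon$-bounds in the theorem. They are open conditions, so they also hold on a neighborhood contained in the one given by Proposition D.2. ∎
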